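# The Price of a Rateless Transmission Order for Ideal Spinal Codes under Bubble Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Spinal encoder does not know when it will be stopped, so the symbol allocations it passes through must be nested. We ask what this constraint costs. We study ideal Spinal codes with $T$ spines, each sent at least once, over the binary symmetric channel (BSC) and the finite-constellation additive white Gaussian noise (AWGN) channel. Under maximum-likelihood (ML) decoding the cost is exactly zero. Under bubble decoding it is unbounded. Let the beam width $B$ be large, let $T\ge\ln^3B$, and let the rate lie in a fixed compact interval strictly between the cutoff rate and the uniform-input capacity, which is assumed not to exceed the segment length. We show that the best allocation of a given length has error probability of order $\min\{1,T(B\sqrt{\ln B})^{-\rho}\}$, where $\rho$ is the Pareto exponent. Where this probability is small, every transmission order exceeds it by a power of $\ln B$ at almost all lengths, and the bit-reversal order never exceeds it by more than a power of $\ln B$. The two exponents agree up to an absolute factor. The obstruction is a form of Schmidt's theorem on irregularities of distribution. On the BSC it applies to every tree code under any breadth-first decoder with $B$ survivors, including Viterbi decoding of rate-compatible convolutional codes. All error probabilities refer to one decoding attempt at a given length.

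## I. Introduction

### A. Background

Spinal codes [1] hash successive segments of a message into spine values, each of which can supply any number of channel symbols. The transmitter chooses which spine to draw from next. The receiver usually runs the bubble decoder, which keeps $B$ candidates in each layer of the code tree.

Li, Wu, Jiao, Zhang and Zhang [2] minimize an ML error bound over the numbers of symbols drawn from the spines. One of their algorithms solves this problem afresh for every total length. The other adds one symbol at a time and never takes one back. The two gave identical answers in their experiments. The agreement matters because only the second kind of solution can be sent ratelessly.

For the bubble decoder, [2] proposes uniform puncturing in an unspecified order, followed by tail symbols. This raises the question studied here: *can a single transmission order be as good, at every length, as the best allocation for that length?*

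### B. Literature Review

Spinal codes with a polynomial beam approach capacity [3]. Under ML decoding, the optimality of tail transmission was established in [4] on the basis of upper bounds on the error probability. Bacınoğlu [5] numerically optimizes the branching profile of a fixed-length random tree code under a computational limit.

The Pareto law $B^{-\rho}$ is classical. It appears in the converse of Jacobs and Berlekamp [6], in bounds on correct-path loss in list decoding [7], [8], and in the error exponent of trellis codes [9]. These results identify the exponent, whereas our question depends on powers of $\ln B$. For block codes the prefactor of the random coding union (RCU) bound [10] is known [11], [12], and Lemma 1 is a version of that result. Our lower bound combines a meta-converse change of measure [10] with a decomposition by maximal segments in the spirit of Karlin and Dembo [13].

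Nested puncturing of convolutional codes is due to Hagenauer [14]. The strided subpasses of [1] spread symbols in a similar way to our order, and bit-reversal puncturing is used for polar codes [15]. Balanced sequences are known to be extremal in queueing [16]. We know of no earlier proof that nesting forces an unbounded loss for tree or trellis codes.

Schmidt [17] proved that no sequence keeps all its initial segments evenly spread. We use the Riesz-product method of Halász [18]. Related almost-everywhere and exponential-integrability statements appear in [19], [20]. We need an exponential moment over short windows at almost every length, and we prove it directly.

### C. Contributions

The first result concerns the exact ML error probability of the ideal code. The others use the assumptions of Section II-D.

1. Tail transmission is optimal under ML decoding at every length (Theorem 3).
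2. We determine the least error probability of the bubble decoder, over all allocations, up to a constant factor (Theorem 4).
3. Where that probability is small, every order loses a factor of order at least $(\ln B)^{c_0\psi}$ at almost all lengths (Theorem 5). The bit-reversal order loses $O((\ln B)^{\psi})$ at all lengths (Theorem 6). Here $\psi=\log_2\cosh E_0(\rho)$, and $c_0>0$ is a very small absolute constant.
4. On the BSC with $B=\lceil T^\zeta\rceil$, $\zeta>1$, and a fixed error target, an order that does not know the channel needs $\Theta(T\ln\ln T/\ln T)$ extra symbols for most crossover probabilities (Corollary 1). The bounds on the error probability also carry over to convolutional codes on the BSC (Corollary 2).

### D. Organization

Section II describes the model. Section III bounds the error probability of a given allocation, and Section IV compares orders with allocations. Section V draws two consequences, and Section VI concludes. Three technical lemmas are proved in the appendices.

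## II. Preliminaries

### A. Encoding and Channel Model

A uniform $n$-bit message is split into $T=n/k$ segments of $k$ bits. Put $\kappa=k\ln2$; rates are in nats. The message prefixes of $t$ segments form layer $t$ of a tree, and $M_t$ denotes the transmitted prefix.

In an *ideal Spinal code*, each node carries a sequence of symbols, all independent and uniform on a finite set $\Omega$ with $|\Omega|\ge2$. This models a random hash function without collisions. The error probability $P_e$ is averaged over the code.

The channel $W(y|x)$ is either a BSC with crossover probability $0<p<1/2$ or a real AWGN channel with input set $\Omega$. Its mutual information under uniform input is $C_\Omega$.

### B. Rateless Transmission

An *allocation* is a vector $\mathbf L=(\ell_1,\dots,\ell_T)$ of positive integers, as in [2]. It sends the first $\ell_t$ symbols of each $M_t$. Its length is $N=\sum_t\ell_t$, and we write
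$$L_{s,t}=\ell_{s+1}+\dots+\ell_t .$$

An *order* is a coordinatewise nondecreasing sequence of allocations $(\mathbf L^N)_{N\ge T}$, where $\mathbf L^N$ has length $N$.

### C. Decoding

A *$B$-survivor decoder* starts from $\mathcal S_0=\{\text{root}\}$. For each $t$ it selects a set $\mathcal S_t$ of at most $B$ children of nodes in $\mathcal S_{t-1}$, using only the code symbols and outputs of layers $1,\dots,t$. It returns a member of $\mathcal S_T$.

The bubble decoder keeps the $B$ most likely children and returns the most likely leaf. Ties are broken by a fixed rule.

### D. Parameters and Standing Assumptions

For $0<\rho<1$ define
$$g(y)=\frac1{|\Omega|}\sum_xW(y|x)^{\frac1{1+\rho}},\qquad \jmath(x,y)=\ln\frac{W(y|x)^{\frac1{1+\rho}}}{g(y)},\qquad E_0(\rho)=-\ln\int g^{1+\rho}.$$
Write $\theta=E_0(\rho)$. Let $P$ be the law of a uniform input and its output. Define a tilted law $\tilde P$ by $\tilde P_Y=e^\theta g^{1+\rho}$ and $\tilde P(x|y)=e^{\jmath(x,y)}/|\Omega|$. Direct substitution gives
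$$\frac{d\tilde P}{dP}=e^{u}\ \text{ with } u=\theta-\rho\jmath,\qquad \frac{W(y|x)}{\tilde P_Y(y)}=e^{(1+\rho)\jmath-\theta}.\tag{1}$$

Differentiation gives $E_0'=\tilde{\mathbb E}\jmath$ and
$$-E_0''=\widetilde{\mathrm{Var}}\big(\tilde{\mathbb E}[\jmath|Y]\big)+\frac{\tilde{\mathbb E}\,\widetilde{\mathrm{Var}}(\jmath|Y)}{1+\rho}>0 .$$
Hence $E_0(\rho)/\rho$ decreases strictly from $C_\Omega$ to the cutoff rate $E_0(1)$. Since $\jmath\le\ln|\Omega|$ and $\tilde{\mathbb E}[e^{-\jmath}|Y]=1$, each conditional moment of $\jmath$ under $\tilde P$ is bounded uniformly in $Y$.

We make the following assumptions.

- $\kappa\ge C_\Omega$.
- $0<\rho_1<\rho_2<1$ are fixed, and $\mathcal A$ is the image of $[\rho_1,\rho_2]$ under the increasing map $\alpha(\rho)=\kappa\rho/E_0(\rho)$. Thus $\min\mathcal A>1$.
- $m=\ln B$ is sufficiently large, and $T\ge m^3$.

A number $\alpha\in\mathcal A$ of symbols per layer corresponds to the rate $\kappa/\alpha$. It determines $\rho$ and $\theta$ through $\rho\kappa=\alpha\theta$. Put
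$$\mathcal E=TB^{-\rho}m^{-\rho/2},\qquad \psi=\log_2\cosh\theta,\qquad \tau=\lceil m^2\rceil,\qquad \mu=\kappa-\alpha E_0'(\rho).$$
Strict concavity gives $\mu>0$. Let $w$ be the integer nearest to $m/\mu$. It is the typical number of layers in a noise burst that overflows the beam.

Positive constants $c,C$, and those implied by $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the channel, $k$, $\rho_1$ and $\rho_2$. They are uniform over BSCs with $p$ in a compact subinterval of $(0,1/2)$.

## III. Bounds on the Error Probability

### A. An Upper Bound for Evenly Spread Allocations

**Theorem 1 (Upper bound).** *Let $\alpha\in\mathcal A$, and form $\mathbf L$ by adding $\tau$ symbols to the last layer of an allocation $\mathbf L'$. Write $L'_{s,s+h}=\beta h+d_h(s)$. Suppose that, for all $1\le h\le T$ and $0\le x\le E_0(1)$,*
$$|\beta-\alpha|\lesssim\frac1m,\qquad |d_h(s)|\le\log_2h+2,\qquad \sum_{s=0}^{T-h}e^{-xd_h(s)}\lesssim Th^{\chi(x)},$$
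*where $\chi$ is a fixed Lipschitz function. Then the bubble decoder has $P_e\lesssim m^{\chi(\theta)}\mathcal E$.*

Given $L$ independent pairs with law $P$, let $\pi$ be the conditional probability that an independent uniform word is at least as likely as the transmitted one. Define $\mathrm{RCU}(L,K)=\mathbb E\min\{1,K\pi\}$.

**Lemma 1.** *Uniformly for $L\ge1$, $K>0$ and $\rho$ in a compact subset of $(0,1)$,*
$$\mathrm{RCU}(L,K)\lesssim L^{-(1+\rho)/2}K^\rho e^{-LE_0(\rho)} .$$

The proof is in Appendix A.

*Proof of Theorem 1.* If $M_t$ is pruned at a layer $t<T$, at least $B$ other nodes of that layer are at least as likely. An error at layer $T$ requires one such node.

Classify these competitors by the last layer $s$ at which they agree with the message. There are at most $e^{\kappa(t-s)}$ in each class. Markov's inequality, applied given the transmitted symbols and the outputs, yields
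$$P_e\le\sum_{s<t<T}\mathrm{RCU}\big(L_{s,t},e^{\kappa(t-s)}/B\big)+\sum_{s<T}\mathrm{RCU}\big(L_{s,T},e^{\kappa(T-s)}\big).\tag{2}$$

In the first sum put $h=t-s$. Apply Lemma 1 at $\rho'=\rho+\varepsilon$, where $\varepsilon=m^{-1/2}$ for $h\le w$ and $\varepsilon=-m^{-1/2}$ otherwise. Taylor expansion gives
$$\rho'(\kappa h-m)-\beta hE_0(\rho')=-\rho m+\varepsilon(\mu h-m)+O(h/m)\le-\rho m-\frac{c|h-w|}{\sqrt m}+O(1).$$
Since $L_{s,t}\ge h$ and $w\asymp m$, the first sum is at most a constant times
$$TB^{-\rho}\sum_{h\ge1}h^{\chi(\theta)-\frac{1+\rho}2+O(m^{-1/2})}e^{-c|h-w|/\sqrt m}\ \lesssim\ m^{\chi(\theta)}\mathcal E .$$

In the second sum apply Lemma 1 at $\rho/2$. Strict concavity gives $\alpha E_0(\rho/2)\ge\rho\kappa/2+c$. So this sum is $\lesssim\sum_he^{-ch-c\tau}$, which is negligible. ∎

### B. A Lower Bound for Arbitrary Allocations

For an allocation and a value $\alpha\in\mathcal A$, define
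$$\Delta_{s,t}=L_{s,t}-\alpha(t-s),\qquad F_{s,t}=\min\{-\Delta_{s,t},\sqrt m\}.$$
Thus $F_{s,t}$ is the truncated shortage of symbols in layers $s+1,\dots,t$. Let $\mathcal W$ be the set of pairs $0\le s<t\le T$ with $|t-s-w|\le\sqrt m$ and $\Delta_{s,t}\le\sqrt m$.

**Theorem 2 (Lower bound).** *For every $\alpha\in\mathcal A$, every allocation and every $B$-survivor decoder,*
$$-\ln(1-P_e)\gtrsim B^{-\rho}m^{-(1+\rho)/2}\sum_{(s,t)\in\mathcal W}e^{\theta F_{s,t}}.\tag{3}$$
*On the BSC this also holds for every fixed assignment of symbols to the nodes of the tree.*

The difficulty is that a single burst harms many overlapping windows. To add up their contributions without loss, we assign each burst to one window, using the following lemma.

**Lemma 2.** *Take $L$ independent pairs with law $\tilde P$, and put $S=\sum_{i\le L}\jmath_i$ and $U_j=\sum_{i\le j}u_i$. For each $C_1$ there are $\Gamma,c>0$ such that, for large $L$ and $|\sigma-LE_0'(\rho)|\le C_1\sqrt L$,*
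$$\tilde{\mathbb P}\big(\sigma-\Gamma\le S\le\sigma,\ \ 0<U_j<U_L\text{ for }0<j<L\big)\ge c/\sqrt L .$$

The proof is in Appendix B.

*Proof of Theorem 2.*

*Step 1: grouping.* Put $G=\lfloor w/2\rfloor$. For each multiple $r$ of $G$, form a group from the pairs in $\mathcal W$ with $r\le s<r+G$. These pairs satisfy $r+G<t\le r'$, where $r'=\min\{r+4G,T\}$.

Let $\mathcal F_r$ be generated by the message segments, code symbols and outputs of the first $r$ layers. We will show that $\mathbb P(M_{r'}\notin\mathcal S_{r'}\mid\mathcal F_r)$ is at least a constant times the group's share of the right side of (3).

This suffices. Groups with the same value of $r/G$ modulo 4 occupy disjoint layers, and one such class carries a quarter of the sum. Multiplying the conditional survival probabilities along that class and using $1-x\le e^{-x}$ gives (3).

*Step 2: disjoint events.* Fix a group and condition on $\mathcal F_r$. List the transmitted input-output pairs after layer $r$, layer by layer, and extend the list indefinitely by independent dummy pairs with law $P$. Put $U_j=u_1+\dots+u_j$ and $U_0=0$.

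For $(s,t)$ in the group, set $h=t-s$ and
$$a=L_{r,s},\qquad L=\max\{L_{s,t},\lceil\alpha h-\sqrt m\rceil\},\qquad b=a+L .$$
Positions $a+1,\dots,b$ contain all symbols of layers $s+1,\dots,t$. Moreover,
$$|L-\alpha h|\le\sqrt m,\qquad \alpha h-L\ge F_{s,t}-1 .$$
Since $\ell_i\ge1$ and $\alpha>1$, different pairs $(s,t)$ give different pairs $(a,b)$. Any two pairs of the group satisfy $a<b'$ and $a'<b$.

Let $S=\sum_{a<i\le b}\jmath_i$ and
$$\sigma=\kappa h-m-\tfrac12\ln L-z,$$
where $z\ge0$ is a constant chosen below. By the definition of $w$, we have $|\sigma-LE_0'|\le C_1\sqrt L$ for large $m$, with $C_1$ independent of $z$. Take $\Gamma$ from Lemma 2, and let $A_{s,t}$ be the event that

1. $\sigma-\Gamma\le S\le\sigma$;
2. $U_a<U_j<U_b$ for $a<j<b$;
3. $U_j\ge U_a$ for $j\le a$, and $U_j\le U_b$ for $j\ge b$.

These events are disjoint within the group. If $a<a'$, then $a<a'<b$, so one event requires $U_{a'}>U_a$ and the other requires $U_a\ge U_{a'}$. If $b<b'$, then $a'<b<b'$, and the requirements on $U_b$ and $U_{b'}$ conflict in the same way.

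*Step 3: their probabilities.* Under $P$ we have $\mathbb Ee^u=1$, and $\mathbb P(u\le-\delta)\ge\delta$ for some constant $\delta>0$. By the maximal inequality for nonnegative martingales, a walk with these steps stays nonpositive forever with probability at least $\delta(1-e^{-\delta})$.

Apply this backward from $a$ and forward from $b$. Condition 3 therefore has probability bounded below, and it is independent of conditions 1 and 2. By (1) and Lemma 2,
$$\mathbb P(A_{s,t})\ge c_1L^{-1/2}e^{\rho\sigma-L\theta},\tag{4}$$
with $c_1$ independent of $z$.

*Step 4: the decoder fails on half of each event.* Let $\mathbb Q$ be the law under which outputs $a+1,\dots,b$ are replaced by independent draws from $\tilde P_Y$. Under $\mathbb Q$, message segments $s+1,\dots,t$ are uniform and independent of $\mathcal S_t$. Hence $\mathbb Q(M_t\in\mathcal S_t)\le Be^{-\kappa h}$.

By (1), $d\mathbb P/d\mathbb Q=e^{(1+\rho)S-L\theta}$. Therefore
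$$\mathbb P(A_{s,t},\,M_t\in\mathcal S_t)\le e^{(1+\rho)\sigma-L\theta}Be^{-\kappa h}=e^{-z}L^{-1/2}e^{\rho\sigma-L\theta}.$$
Choose $z$ with $e^{-z}\le c_1/2$, subtract this from (4), and use $\rho\kappa=\alpha\theta$:
$$\mathbb P(A_{s,t},\,M_t\notin\mathcal S_t)\gtrsim B^{-\rho}m^{-(1+\rho)/2}e^{\theta(\alpha h-L)}\gtrsim B^{-\rho}m^{-(1+\rho)/2}e^{\theta F_{s,t}} .$$
Summing over the disjoint events proves the claim of Step 1.

The randomness of the code was used only to make the $\jmath_i$ independent and identically distributed. On the BSC, $\jmath_i$ is a function of the noise bit, so this holds for every fixed code. ∎

### C. An Averaged Form of the Lower Bound

Let $H=16^J$ be the largest power of 16 not exceeding $\sqrt m$. Let $T_1$ be the largest multiple of $H$ not exceeding $T-m^2$. For $0\le j\le J$, partition $\{0,\dots,T_1-1\}$ into consecutive *$j$-blocks* of size $16^j$.

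Put $D(x)=L_{0,x}-\alpha x$. Call $\Psi$ *admissible* if $0<\Psi\le m$ and $\Psi$ has average 1 on every $J$-block. We write $\mathbb E$ for the uniform average over $x<T_1$ and $\mathbb E_\Psi$ for the average with density $\Psi$.

**Lemma 3.** *Let $\alpha\in\mathcal A$, and let the allocation have length at most $\alpha T$. Suppose that an admissible $\Psi$ satisfies*
$$\theta(\mathbb E_\Psi D-\mathbb ED)-\mathbb E_\Psi\ln\Psi\ge\ln\Lambda,\qquad 1\le\Lambda\le m .$$
*Then every $B$-survivor decoder has $-\ln(1-P_e)\gtrsim\Lambda\mathcal E$.*

*Proof.* Draw a $J$-block $I$ uniformly, and then draw $s\in I$ and $t\in I+w$ uniformly and independently. Each possible pair has probability $1/(T_1H)\asymp1/(T\sqrt m)$. It lies in $\mathcal W$ unless $\Delta_{s,t}>\sqrt m$. Dropping subscripts, Theorem 2 gives
$$-\ln(1-P_e)\gtrsim\mathcal E\,\big(\mathbb Ee^{\theta F}-e^{-\theta\sqrt m}\big).$$
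It remains to show that $\mathbb Ee^{\theta F}\gtrsim\Lambda$. If $\mathbb P(-\Delta>\sqrt m)\ge m^{-2}$, this is immediate, so assume otherwise.

We have $\mathbb E(t-s)=w$ and
$$\mathbb EL_{s,t}=\frac1{T_1}\sum_{x<T_1}L_{x,x+w}\le\frac{w\alpha T}{T_1}.$$
Thus $\mathbb E\Delta\le O(m^3/T)=O(1)$.

Now weight the pair $(s,t)$ by $\Psi(s)$. This leaves the law of $t$ unchanged. Since $-\Delta=D(s)-D(t)$,
$$\mathbb E_\Psi(-\Delta)\ge\mathbb E_\Psi D-\mathbb ED-O(1).$$
The difference $-\Delta-F$ is $O(m)$, and it vanishes outside a set of weighted probability at most $m\cdot m^{-2}$. So the same bound holds for $\mathbb E_\Psi F$. Jensen's inequality gives $\ln\mathbb Ee^{\theta F}\ge\theta\,\mathbb E_\Psi F-\mathbb E_\Psi\ln\Psi$, which finishes the proof. ∎

## IV. Transmission Scheme Design

For a given decoder, let $P^*(N)$ be the least error probability over all allocations of length $N$. We compare $P^*(N)$ with the error probability of $\mathbf L^N$ along an order.

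### A. The Optimal Order under ML Decoding

**Theorem 3 (Nesting is free under ML decoding).** *For an ideal Spinal code and all $k$, $T$ and $N\ge T$, the allocation $(1,\dots,1,N-T+1)$ minimizes the ML error probability.*

*Proof.* The success probability is $2^{-n}$ times the integral, over all outputs, of the expected largest leaf likelihood. We show that moving one symbol from layer $i$ to layer $i+1$ does not decrease this expectation.

Fix the outputs and all code symbols in the other positions. For a node $v$ of layer $i+1$, let $a_v$ be the largest likelihood of a leaf in its subtree, with the moved position omitted. That position contributes independent factors $\xi$ with a common distribution function $\Phi$, one for each node of the layer it occupies.

Before the move the largest likelihood is $\max_va_v\xi_{\mathrm{parent}(v)}$. After the move it is $\max_va_v\xi_v$. Their distribution functions at $x$ satisfy
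$$\prod_{v'\text{ in layer }i}\ \min_{v\text{ child of }v'}\Phi(x/a_v)\ \ge\ \prod_v\Phi(x/a_v).$$
So the second maximum is stochastically larger. Repeating the move proves the theorem. ∎

These allocations are nested. The agreement observed in [2] for an upper bound therefore has an exact counterpart for the true error probability.

### B. The Best Allocation under Bubble Decoding

**Theorem 4 (Fixed length).** *Let $\alpha\in\mathcal A$.*

*(a) Every allocation of length at most $\alpha T$ has $P_e\ge1-e^{-c\mathcal E}$ under every $B$-survivor decoder.*

*(b) If $N=\alpha T$ is an integer and $\beta=(N-\tau)/T$, the balanced allocation*
$$\ell_i=\lfloor\beta i\rfloor-\lfloor\beta(i-1)\rfloor+\tau\mathbf 1\{i=T\}$$
*has $P_e\lesssim\mathcal E$ under bubble decoding.*

*In particular, the bubble decoder has*
$$P^*(N)\asymp\min\big\{1,\ T(B\sqrt{\ln B})^{-\rho}\big\}.$$

*Proof.* For (a), take $\Psi=1$ and $\Lambda=1$ in Lemma 3. For (b), we have $|d_h(s)|<1$ and $|\beta-\alpha|=\tau/T\lesssim1/m$, so Theorem 1 applies with $\chi=0$. ∎

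### C. A Lower Bound for Every Order

The balanced allocations are not nested. The next theorem shows that no nested family can imitate them.

**Theorem 5 (Every order loses).** *Put $c_0=2^{-28}$. For every order there is a set $\mathcal X\subset[1,\infty)$, depending only on the order and $B$, with the following properties.*

*(a) $\mathcal X$ is a union of intervals $[\frac i{4H},\frac{i+1}{4H})$, and its measure in each unit interval is $O(m^{-1/31})$.*

*(b) If $\alpha=N/T\in\mathcal A\setminus\mathcal X$, then under every $B$-survivor decoder the allocation $\mathbf L^N$ has*
$$P_e\ge1-\exp\big(-c\,m^{c_0\psi}\mathcal E\big).$$

*Proof.* Write $D_N(x)=L^N_{0,x}-Nx/T$. A $(j+1)$-block $I$ consists of sixteen $j$-blocks, which we call its children. Let $\mathrm{osc}_N(I)$ be the difference between the largest and smallest averages of $D_N$ over these children. Call $I$ *quiet at $N$* if $\mathrm{osc}_N(I)\le\eta$, where $\eta=2^{-7}$.

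*Step 1: a block cannot stay quiet.* Let $I$ start at $x_0$, and put $h=16^j$. The average of $D_N$ on child $r+1$, minus its average on child $r$, equals
$$\sum_i\ell_i^N\phi_r(i)-\frac{Nh}T,\qquad \phi_r(i)=\Big(1-\frac{|i-x_0-rh|}h\Big)_+ .$$
Suppose that $I$ is quiet at $N$ and at $N'>N$, and that $\delta=(N'-N)h/T\le1/4$. Then the symbols added between $N$ and $N'$ have total $\phi_r$-weight within $2\eta$ of $\delta$, for $r=1,2,3$.

We have $\phi_1+\phi_2+\phi_3=1$ wherever $\phi_2>0$. An added symbol in that region would therefore force $1\le3\delta+6\eta<1$. So the added $\phi_2$-weight is zero, and $\delta\le2\eta$. This is the only place where nesting is used.

*Step 2: at most lengths, many scales are not quiet.* Call the intervals $[\frac i{4\cdot16^j},\frac{i+1}{4\cdot16^j})$ *$j$-cells*. Mark a $(j+1)$-cell for a $(j+1)$-block $I$ if the cell contains a value $N/T$ at which $I$ is quiet.

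By Step 1, such values in one $j$-cell differ by at most $2\eta/16^j$, which is the length of a $(j+1)$-cell. Hence at most two of the sixteen subcells of any $j$-cell are marked for $I$.

For $x<T_1$ and a $J$-cell $Z$, let $q(x,Z)$ count the $j\in\{1,\dots,J\}$ such that the $j$-cell containing $Z$ is marked for the $j$-block containing $x$. Choose $Z$ uniformly inside a $0$-cell, one base-16 digit at a time. Each digit gives a marked cell with conditional probability at most $1/8$. Thus, for each $x$,
$$\mathbb E_Z\,7^{q}\le(7/4)^J,\qquad \mathbb P_Z(q\ge J/2)\le(\sqrt7/4)^J\le(2/3)^J .$$

Let $\mathcal X$ be the union of those $J$-cells in $[1,\infty)$ for which more than a fraction $(4/5)^J$ of the points $x$ have $q\ge J/2$. By Markov's inequality, $\mathcal X$ fills at most a fraction $(5/6)^J=O(m^{-1/31})$ of each $0$-cell. This proves (a).

*Step 3: a Riesz product.* Fix $N$ with $N/T\notin\mathcal X$, and put $\gamma=2^{-11}\min\{1,\theta\}$. Sample $x$ by choosing a $J$-block uniformly and descending through its children. At each step, choose

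- a child with the largest average of $D_N$ with probability $(1+\gamma)/16$;
- a different child with the smallest average with probability $(1-\gamma)/16$;
- each remaining child with probability $1/16$.

The resulting density $\Psi$ is admissible, and $\Psi\le(9/8)^J$. Each step contributes at most $\gamma^2/8$ to the relative entropy, by the $\chi^2$ bound. So $\mathbb E_\Psi\ln\Psi\le\gamma^2J/8$.

A step from a block $I$ raises the expected average of $D_N$ by $\gamma\,\mathrm{osc}_N(I)/16$. The points $x$ with $q\ge J/2$ have $\Psi$-probability at most $(9/8)^J(4/5)^J\le1/2$. Every other point lies in at least $J/2$ blocks that are not quiet. Hence
$$\mathbb E_\Psi D_N-\mathbb ED_N\ge\frac\gamma{16}\cdot\eta\cdot\frac J2\cdot\frac12=2^{-13}\gamma J .$$
It follows that
$$\theta(\mathbb E_\Psi D_N-\mathbb ED_N)-\mathbb E_\Psi\ln\Psi\ \ge\ 2^{-25}J\min\{\theta,\theta^2\}\ \ge\ 2^{-25}J\ln\cosh\theta .$$
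Since $J\ge\ln m/(8\ln2)-1$, the right side is at least $c_0\psi\ln m-O(1)$. Lemma 3 now gives (b). ∎

### D. The Bit-Reversal Order

For $i=\sum_{j\ge0}b_j2^j$ in binary, let $\varphi(i)=\sum_jb_j2^{-j-1}$. This is the van der Corput sequence. The *bit-reversal order* is as follows.

1. Send one symbol from each layer.
2. Send $\tau$ symbols from the last layer.
3. Send further passes, each visiting the layers in increasing order of $\varphi(i)$.

It uses no knowledge of the channel.

**Theorem 6 (The bit-reversal order).** *For every $N$ with $N/T\in\mathcal A$, the bit-reversal order has $P_e\lesssim m^\psi\mathcal E$ under bubble decoding.*

**Lemma 4.** *Let $0\le f<1$, $h\ge1$ and $r=\lceil\log_2h\rceil$. Put*
$$d_h(s)=\#\{s<i\le s+h:\varphi(i)<f\}-fh .$$
*Then $|d_h(s)|\le r+1$. For $x\ge0$, the average of $e^{-xd_h(s)}$ over any $2^r$ consecutive values of $s$ is at most $e^x(\cosh x)^r$.*

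The proof is in Appendix C.

*Proof of Theorem 6.* Remove the $\tau$ extra symbols. The remaining allocation has the form $\ell_i'=\lfloor\beta\rfloor+\mathbf 1\{\varphi(i)<f\}$, where $\beta=\lfloor\beta\rfloor+f$. Lemma 4 with $h=T$ gives
$$|\beta-\alpha|\le(\tau+\log_2T+2)/T\lesssim1/m .$$
Lemma 4 also supplies the other hypotheses of Theorem 1, with $\chi(x)=\log_2\cosh x$. ∎

**Remark 1.** Suppose that $m^\psi\mathcal E\le1$, and consider the ratio $P_e/P^*(N)$ under bubble decoding. For every order it is $\gtrsim(\ln B)^{c_0\psi}$ outside the exceptional set. For the bit-reversal order it is $\lesssim(\ln B)^\psi$ at all such lengths. The lower bound covers the scheme of [2], for every puncturing order and every switching threshold.

**Remark 2.** A poor order loses much more. Send each pass from left to right, and fix a non-integer $\alpha$ in the interior of $\mathcal A$. A constant fraction of the layers, all consecutive, then carry only $\lfloor\alpha\rfloor$ symbols. Theorem 2, applied with a slightly smaller $\alpha$, gives the bound of Theorem 4(a) with a strictly smaller $\rho$. Thus $\mathcal E$ is inflated by a power of $B$.

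## V. Consequences on the BSC

### A. The Cost in Symbols

Fix $\epsilon\in(0,1)$, $\zeta>1$ and $[p_1,p_2]\subset(0,1/2)$, and use bubble decoding with $B=\lceil T^\zeta\rceil$. Constants may now depend on these choices.

Let $N^*(p)$ be the least length at which some allocation has $P_e\le\epsilon$. For a given order, let $N(p)$ be the least length at which that order has $P_e\le\epsilon$.

**Corollary 1.** *Let $T$ be large. Every order satisfies*
$$N(p)-N^*(p)\gtrsim\frac{T\ln\ln T}{\ln T}$$
*for all $p\in[p_1,p_2]$ outside a set of measure $O((\ln T)^{-1/31})$. The bit-reversal order satisfies the reverse bound, with another constant, for all $p\in[p_1,p_2]$.*

*Proof.* Choose $\rho_1<1/\zeta<\rho_2$. Put $\rho^\circ=\ln T/(m+\frac12\ln m)$ and $\alpha^\circ=\alpha(\rho^\circ)$. Then
$$-\ln\mathcal E=(\rho-\rho^\circ)\big(m+\tfrac12\ln m\big),$$
which has the sign and the order of magnitude of $m(\alpha-\alpha^\circ)$.

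Theorem 4 therefore gives $N^*/T=\alpha^\circ+O(1/m)$. Theorem 6 gives $N(p)/T\le\alpha^\circ+O(\ln m/m)$ for the bit-reversal order.

For any order and a small constant $c$, Theorem 5 rules out every length with $|N/T-\alpha^\circ|\le c\ln m/m$ and $N/T\notin\mathcal X$. Since $N(p)\ge N^*(p)$, the lower bound follows unless $\alpha^\circ$ lies within $c\ln m/m$ of $\mathcal X$.

This distance is smaller than $1/(4H)$, so the excluded values of $\alpha^\circ$ have measure $O(m^{-1/31})$. The set $\mathcal X$ does not depend on $p$. Finally,
$$E_0(\rho)=\rho\ln2-(1+\rho)\ln\big(p^{\frac1{1+\rho}}+(1-p)^{\frac1{1+\rho}}\big)$$
has a strictly negative derivative in $p$. Hence $\partial\alpha^\circ/\partial p\asymp1$, which gives the stated measure. ∎

This penalty is far larger than the $\sqrt T$ scale of channel dispersion.

### B. Rate-Compatible Convolutional Codes

Consider trellis codes in which section $i$ reads one $k$-bit segment and emits $\ell_i$ bits. A rate-compatible family consists of one such mother code together with an order.

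**Corollary 2.** *Assume the BSC and ML decoding.*

*(a) Theorems 4(a) and 5 hold for every trellis code with at most $B$ states at each depth.*

*(b) For $B=2^{k\nu}$, Theorems 4(b) and 6 hold for the random time-varying convolutional code in which each bit of section $i$ is an independent uniform affine function of segments $i-\nu,\dots,i$.*

*Proof.* The Viterbi algorithm is an ML decoder and keeps one survivor per state. So (a) follows from the fixed-code statement in Theorem 2.

For (b), an ML error requires a path that leaves the true path after some depth $s$ and is at least as likely over the ensuing detour. At most $e^{\kappa(t-s)}/B$ such detours first merge again at a given depth $t<T$. At most $e^{\kappa(T-s)}$ continue to depth $T$.

In every section of a detour the two register contents differ. The bits of the detour are therefore uniform and independent of the transmitted bits. Thus (2) holds, and the proofs of the upper bounds apply unchanged. ∎

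In this regime the rate-compatibility restriction of [14] therefore has an unbounded cost as the memory grows, however the mother code is chosen.

## VI. Conclusions

For ideal Spinal codes under ML decoding, one order is optimal at every length. With a large finite beam, under the assumptions of Section II-D, no order is optimal even up to a constant factor where the error probability is small. The unavoidable loss is a power of $\ln B$, and bit reversal attains its exponent up to an absolute factor.

The results are asymptotic. We have not optimized $c_0$, and the lower bound says nothing numerical about short codes. Three questions remain open here: the exact exponent of the loss, matching upper bounds below the cutoff rate, and the corresponding lower bound for the event that *all* attempts up to length $N$ fail.

## Appendix A: Proof of Lemma 1

Let $S=\sum_i\jmath(X_i,Y_i)$, and let $\bar S$ be the same sum for the competing word. Changing the law of that word to $\tilde P(\cdot|Y)$ gives
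$$\pi=\tilde{\mathbb E}\big[e^{-\bar S}\mathbf 1\{\bar S\ge S\}\mid X,Y\big]\le e^{-S}.$$

The variables $\widetilde{\mathrm{Var}}(\jmath|Y_i)$ are bounded and have positive mean. By Chebyshev's inequality, their sum is at least $cL$ on an event $\mathcal G$ with $\tilde{\mathbb P}(\mathcal G^c)\lesssim1/L$.

On $\mathcal G$, the Berry–Esseen theorem shows that $\bar S$ lies in any unit interval with conditional probability $O(L^{-1/2})$. Summing over unit intervals above $S$ gives $\pi\le CL^{-1/2}e^{-S}$.

By (1),
$$\mathrm{RCU}(L,K)=e^{-L\theta}\,\tilde{\mathbb E}\big[e^{\rho S}\min\{1,K\pi\}\big].$$
The integrand is at most $K^\rho$, so $\mathcal G^c$ contributes $O(K^\rho/L)$ to the expectation.

Put $K'=CK/\sqrt L$ and $V=S-\ln K'$. On $\mathcal G$ the integrand is at most $(K')^\rho\min\{e^{\rho V},e^{-(1-\rho)V}\}$. The minimum has expectation $O(L^{-1/2})$, again by Berry–Esseen on unit intervals. Adding the two contributions proves the lemma. ∎

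## Appendix B: Proof of Lemma 2

Under $\tilde P$, the step $u$ has positive mean $\theta-\rho E_0'$, positive variance and bounded third moment. Also $\tilde{\mathbb E}e^{-u}=1$ and $\tilde{\mathbb E}e^{-u/2}<1$. Choose $\delta>0$ with $\tilde{\mathbb P}(\delta\le u\le1/\delta)\ge\delta$.

For a constant $d$ chosen below, require the first $d$ and the last $d$ steps to lie in $[\delta,1/\delta]$. This has probability at least $\delta^{2d}$. Condition on the values of these steps.

The condition on $S$ now asks the sum of the middle $L-2d$ steps to lie in an interval of length $\rho\Gamma$, at distance $O(\sqrt L)$ from its mean. For a large constant $\Gamma$, Berry–Esseen gives this event probability at least $c_2/\sqrt L$. Once $L$ is large, $\Gamma$ and $c_2$ do not depend on $d$.

The inequalities $0<U_j<U_L$ hold if every initial and every final partial sum of the middle steps exceeds $-d\delta$. We bound the ways in which this can fail.

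- Some initial partial sum of at most $L/2$ steps is at most $-d\delta$. This has probability at most $e^{-d\delta}$, by the maximal inequality for $e^{-U_j}$. Given the first $\lfloor L/2\rfloor$ middle steps, the others hit the required interval with probability $O(L^{-1/2})$.
- Some longer initial partial sum is negative. This has probability $O(e^{-cL})$, by Chernoff's bound.

Final partial sums are treated in the same way. The conditional probability of the desired event is therefore at least
$$(c_2-Ce^{-d\delta})/\sqrt L-O(e^{-cL}).$$
Taking $d$ large completes the proof. ∎

## Appendix C: Proof of Lemma 4

Write $f=\sum_{j=1}^rf_j2^{-j}+f'$, with $f_j\in\{0,1\}$ and $0\le f'<2^{-r}$. Then $[0,f)$ splits into dyadic intervals of length $2^{-j}$, one for each $f_j=1$, and a remainder inside a dyadic interval of length $2^{-r}$.

The condition that $\varphi(i)$ lies in a given dyadic interval of length $2^{-j}$ specifies one residue class of $i$ modulo $2^j$. Hence
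$$d_h(s)=\sum_{j=1}^rf_je_j(s)+e'(s),$$
where $e_j(s)$ is the number of members of such a class in $(s,s+h]$, minus $h2^{-j}$. We have $|e_j|<1$. Since $h\le2^r$, we also have $|e'|\le1$. This proves the first claim.

Now let $s$ be uniform modulo $2^r$, and reveal its binary digits starting from the least significant. The function $e_j$ is the indicator of a cyclic arc modulo $2^j$, minus its mean.

For $j<i$, the first $i-1$ digits determine $e_j$. For $j\ge i$, the first $i$ digits confine $s$ modulo $2^j$ to $2^{j-i}$ equally spaced points. The numbers of points that two such sets have in the arc differ by at most one. So the possible conditional means of $e_j$ differ by at most $2^{i-j}$.

Consequently, the $i$th martingale difference of $\sum_jf_je_j$ takes two opposite values with equal conditional probability, and its size is at most $\frac12\sum_{j\ge i}2^{i-j}\le1$. Each digit multiplies the exponential moment by at most $\cosh x$. The remainder $e'$ contributes a factor of at most $e^x$. ∎
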